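# On the I/O Complexity of Semiring Parsing with Bounded Recomputation

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymptotically tight bounds are proved on the Input/Output (I/O) complexity of weighted context-free parsing. They apply to every straight-line program that uses semiring addition and multiplication and stores one value per memory word, whatever its dependency graph.

Fix $\varepsilon>0$. Let the cache have size $M$ with $n^{\varepsilon}\le M\le n^{2-\varepsilon}$, and let each I/O operation move $B\le M$ words. For the language of balanced strings over two kinds of brackets, every such program with at most $n^{c\log n}$ operations performs $\Omega\big(n^3/(B\sqrt M)\big)$ I/O operations on inputs of length $n$, where $c>0$ depends only on $\varepsilon$. Recomputation is allowed, and access to the input is free. Blocked CYK attains the bound with $O(n^3)$ operations. The limit on the work is necessary up to the value of $c$, since $n^{O(\log n)}$ operations suffice to avoid all I/O.

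Under the same restrictions, the lower bound extends to polygon triangulation and to the base-pair recurrence of RNA folding, both with arbitrary weights. We also prove versions for large grammars and for distributed memories.

## 1 Introduction

Moving a value between levels of a memory hierarchy usually costs much more than an arithmetic operation. It is therefore natural to ask how much data movement can be avoided by doing more arithmetic.

The question is especially sharp for the Cocke–Younger–Kasami (CYK) algorithm and related dynamic programs over intervals. Their input may occupy $O(n)$ words, while their table occupies $\Theta(n^2)$. For a wide range of cache sizes the whole input fits in the cache, and almost all transfers concern values that could have been recomputed.

De Stefani and Gupta [8] showed that recomputation does change the answer in this range. Without it, the standard algorithm needs $\Omega(n^3/(B\sqrt M))$ I/O operations for $M$ up to a constant fraction of $n^2$. With it, $O(n/B)$ suffice as soon as $M\ge 2n$. Their recomputing schedule, however, takes exponential time, and their lower bounds concern the dependency graphs of the standard algorithm. This leaves open whether any efficient algorithm can exploit a cache that holds the input.

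We show that, for $M\le n^{2-\varepsilon}$, no polynomial-time semiring program can do so by more than a constant factor.

**Previous and related work:** Hong and Kung [11] introduced the red-blue pebble game and the method of cutting a computation into segments with few transfers. The block model is due to Aggarwal and Vitter [1]. Irony, Toledo and Tiskin [13] bounded the progress of a segment of matrix multiplication with the Loomis–Whitney inequality. We use both ideas. The bounds for matrix multiplication charge for reading the input, and they disappear if the input is free.

For interval dynamic programs, Cherng and Ladner [7] gave algorithms with $O(n^3/(B\sqrt M))$ I/O operations. The closest lower bounds are those of [8]. When recomputation is allowed they rest on dominator sets, and they become trivial for $M\ge n/6$. The input itself is a dominator of size $O(n)$, so larger caches call for a different argument.

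Our program model and the use of monomial derivation trees come from Jerrum and Snir [14]; see also Jukna [15], and Goodman [10] for parsing over semirings. Komarath, Pandey and Rahul [16] read such trees as decompositions of a pattern graph, which is the viewpoint behind our construction. Arvind, Joglekar and Srinivasan [2] proved lower bounds for monotone circuits of constant width.

Quasi-polynomial time–space tradeoffs are known for reachability in a structured model, by Edmonds, Poon and Achlioptas [9], and for resolution, by Beame, Beck and Impagliazzo [5]. The recursive subdivision of time in Lemma 8 follows the idea of [5]. These results limit the total memory, whereas slow memory is unlimited here.

**Summary of results:** The results concern straight-line semiring programs, as defined in Section 2. For this summary, let $n^\varepsilon\le M\le n^{2-\varepsilon}$, and say that a program has *bounded work* if it executes at most $n^{c\log n}$ operations, for a small constant $c=c(\varepsilon)>0$.

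- Weighted parsing of one fixed language with bounded work needs $\Omega(n^3/(B\sqrt M))$ I/O operations (Theorem 12). For polynomial work, the bound extends from polylogarithmic $M$ up to $M=n^2/2^{O(\sqrt{\log n})}$.
- The bound is attained with cubic work, and work $n^{O(\log n)}$ removes all I/O (Theorem 13, by known methods). Thus recomputation first gives an asymptotic saving at work $n^{\Theta(\log n)}$.
- The lower bound holds, with bounded work, for triangulation and base-pair folding with arbitrary weights. It also holds for every schedule of the prototype algorithm of [8] (Corollary 14).
- With bounded work, some grammars of size $O(\Gamma)$ need $\Omega(\Gamma n^3/(B\sqrt M))$ I/O operations (Theorem 15).
- With bounded total work on $P\le n^2$ processors, some processor communicates $\Omega\big(n^3/(P\sqrt M)+n^2/P^{2/3}\big)$ words, even if every processor has the whole input (Theorem 16).

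The proof follows the derivation of one random balanced string through the program. The brackets of the string form three long ladders around a central region. With high probability, no segment of the execution assembles a whole ladder. The segment that joins the ladders must then exchange values with other segments, and these values must locate a random triangle or a configuration that is no more likely. A set of $O(M)$ values does so with probability $O(M^{3/2}/n^3)$.

## 2 Preliminaries

Logarithms are to base 2, and $n$ is even and sufficiently large. We make no attempt to optimize constants.

The input gives a weight $x_{p,a}$ to each position $p\in[n]$ and each of the four letters $a\in\{\,(\,,\,)\,,\,[\,,\,]\,\}$. The *Dyck polynomial* is

$$D_n=\sum_{w\text{ balanced},\ |w|=n}\ \prod_{p=1}^n x_{p,w_p}.$$

Over $(\min,+)$ it is the cost of the cheapest balanced string. Over $(+,\times)$ it gives the probability that independently drawn letters form a balanced string. The Viterbi and inside versions of CYK compute these quantities.

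**Semiring programs:** A *program* is a sequence of *gates* $1,\dots,W$. Each gate adds or multiplies two operands, which are variables, constants or earlier gates. The last gate is the output, and $W$ is the *work*. A recomputed value counts as a new gate.

Every operand has a set of monomials. This set is $\{x\}$ for a variable $x$, empty for the semiring zero, and $\{1\}$ for any other constant. Addition takes the union of two sets, and multiplication takes all pairwise products. A program *produces* a polynomial $F$ if its output has exactly the monomials of $F$.

**Lemma 1** (see [14, 15]; proof in Appendix A.1)**.** *Let $F$ be a sum of distinct multilinear monomials. A program produces $F$ if it evaluates $F$ correctly on all inputs over $(\mathbb R_{\ge0},+,\times)$, or on all real inputs over $(\min,+)$ or $(\max,+)$.*

The model permits any use of associativity, commutativity and distributivity. Intermediate values need not correspond to substrings. The model excludes subtraction, branching on input values, and packing several values into one word.

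**I/O model:** The cache has $M$ words and the slow memory is unlimited. A word holds the value of one gate. Gates are executed in order. The operands that are gates must be in the cache, and the result is placed there. An I/O operation moves up to $B\le M$ consecutive words between the two memories.

Variables and constants are available at no cost, which only strengthens the lower bounds. We write $IO_F(M,B,W)$ for the least number of I/O operations over all executions of all programs that produce $F$ with work at most $W$.

**Traces:** Fix a program that produces $D_n$. For each balanced $w$, fix a derivation of its monomial. Start at the output, and follow both operands of a multiplication and one suitable operand of an addition. Delete the subtrees that contain no variable.

The resulting tree $T_w$ is the *trace* of $w$. Its leaves are the $n$ variables $x_{p,w_p}$. The *scope* of a node is the set of positions of the leaves below it.

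**Lemma 2.** *All occurrences of a gate in traces have the same scope, and a gate occurs at most once in each trace. If $g$ occurs in $T_w$ and $T_{w'}$, then the string that agrees with $w'$ on the scope of $g$ and with $w$ elsewhere is balanced.*

*Proof.* Replace the subtree at one occurrence of $g$ by the subtree at another. The result derives a monomial of the output. That monomial has one variable for each position and spells a balanced string. This gives the equality of scopes and the last claim. Two occurrences in one trace would have disjoint nonempty scopes, which is impossible. ∎

A gate is *proper* if it occurs in some trace and its scope is not $[n]$. Notions defined below for sets of positions apply to gates through their scopes.

## 3 Construction of the random string

Throughout this section and Section 4.1, we fix a program that produces $D_n$, a choice of its traces, and numbers $1\le Q\le H$. We set $K=n^2/H$ and $\mu=\min\{Q,K\}$, and we assume

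$$\mu\ge(\log n)^{500},\qquad W\le K^{(\log\mu)/500}.\tag{1}$$

In the sequential application, $Q=H=3M$. Define

$$b=\lceil\log^2 n\rceil,\qquad \ell=\lfloor\mu^{1/50}\rfloor .$$

Since $\mu\le\sqrt{QK}\le n$, we have $b^4\le\ell\le n^{1/50}$ and $\log W\le b/2$. All asymptotic estimates are uniform in the program, $Q$ and $H$.

**The pattern:** Take a cycle on the vertices $1,\dots,6\ell$, and call its edges *cables*. Divide the vertices, in order, into three *arms* of $2\ell$ vertices each.

In each arm, for $1\le d\le\ell$, join the $d$-th vertex from the left to the $d$-th vertex from the right by a *rung*. This rung and its two ends have *depth* $d$. We write $d_v$ for the depth of $v$.

**Locations:** Let $N_v=\lfloor n/(40d_v^2)\rfloor$, so that $N_v\ge n/(80d_v^2)$. Starting at position 1, give the vertices consecutive *zones* of lengths $2N_v+2b+4$. The zones fit in $[n]$, because their total length is at most $\pi^2n/20+o(n)$.

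Choose $z_v\in[N_v]$ uniformly and independently, and write $z=(z_v)_v$. The *window* of $v$ consists of the $2b+2$ positions that follow the first $2z_v$ positions of its zone. The first position of the window is the *anchor* of $v$.

The maximal intervals outside all windows are the *fillers*. Each has even length at least 2.

**Brackets:** In the window of $v$, the first $b$ positions belong to the cable to the cyclic predecessor of $v$. The middle two belong to its rung, and the last $b$ belong to the cable to its successor. Writing $\mathsf o$ for an opening bracket and $\mathsf c$ for a closing one, we fill the windows as follows.

| Vertex | Window |
|---|---|
| $1$ | $\mathsf o^b\,\mathsf o^2\,\mathsf o^b$ |
| $6\ell$ | $\mathsf c^b\,\mathsf c^2\,\mathsf c^b$ |
| any other vertex in the left half of an arm | $\mathsf c^b\,\mathsf o^2\,\mathsf o^b$ |
| any other vertex in the right half of an arm | $\mathsf c^b\,\mathsf c^2\,\mathsf o^b$ |

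A filler begins with $\mathsf o$ and ends with $\mathsf c$. Its other positions are divided into blocks of length two, each of which is independently $\mathsf{oc}$ or $\mathsf{co}$ with equal probability.

Every filler is balanced by itself. Every cable becomes $b$ nested matched pairs, and every rung becomes two. Finally, make each matched pair round or square, uniformly and independently. This defines the random balanced string $w$.

**Analysis of the construction:** Let $X\subseteq[n]$. The gap between positions $p$ and $p+1$ is a *break* of $X$ if exactly one of the two lies in $X$. A matched pair *crosses* $X$ if exactly one of its positions lies in $X$. We use three counts:

- $r(X)$ is the number of breaks of $X$.
- $f(X)$ is the number of breaks with both positions in a filler.
- $\chi(X)$ is the number of matched pairs of cables and rungs that cross $X$.

For fixed $X$, the first count is not random, and the other two depend only on $z$.

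The *extended window* of $v$ is its window together with one more position on each side. Every gap is interior either to a filler or to an extended window. The vertex $v$ is *inside* $X$ if its extended window is contained in $X$, and *outside* $X$ if it is disjoint from $X$. Otherwise $X$ *cuts* $v$.

Complementing $X$ changes neither the three counts nor the cut vertices. Since a cable has $b$ pairs,

$$\text{if }\chi(X)<b,\text{ no cable joins an inside vertex to an outside vertex.}\tag{2}$$

**Lemma 3.** *For every gate $g$ that occurs in some trace,*
$$\Pr[g\in T_w\mid z]\le 2^{-\chi(g)-f(g)/16}.$$

*Proof.* First condition on the whole sequence of symbols $\mathsf o,\mathsf c$, which determines the matching. By Lemma 2, any two strings with this sequence whose traces contain $g$ give the same kind of bracket to every crossing pair. If $j$ pairs cross, the conditional probability is therefore at most $2^{-j}$.

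Now condition only on $z$. Select at least $f(g)/3$ filler breaks whose positions are congruent modulo 3. At each of them, the two positions read $\mathsf{oc}$ with probability at least $1/4$, and then form a crossing pair. These events involve disjoint sets of blocks, so they are independent. Averaging gives
$$2^{-\chi(g)}(7/8)^{f(g)/3}\le 2^{-\chi(g)-f(g)/16}.\qquad∎$$

Call $w$ *regular* if every gate $g$ of $T_w$ has $\chi(g)<b$ and $f(g)<16b$. Call a gate *tame* if it is proper and $r(g)\le\ell^2$. Tameness does not depend on $w$.

**Lemma 4.** *The string $w$ is regular with probability $1-o(1)$, and then every proper gate of $T_w$ is tame. For a fixed tame gate $g$, the event that $g$ cuts $v$ depends only on $z_v$ and has probability at most $\theta:=\ell^5/n$.*

*Proof.* By Lemma 3, regularity fails with probability at most $W2^{-b}\le2^{-b/2}$. A gate in a regular trace has at most $16b+6\ell(2b+3)\le\ell^2$ breaks.

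A fixed break is interior to the extended window of $v$ for at most $b+2$ values of $z_v$. Hence a tame gate cuts $v$ with probability at most $\ell^2(b+2)\cdot80\ell^2/n\le\theta$. ∎

Let $\beta=4b+1$ and $k=\lfloor\ell/\beta\rfloor-1$, so that $k\ge\sqrt\ell$. For $1\le j\le k$, *station* $j$ of an arm consists of the $\beta$ vertices in its left half with depths in $(j\beta,(j+1)\beta]$. A set $X$ *holds* a station if it contains at least $2b+1$ of the station's anchors. Exactly one of $X$ and its complement does so.

For $j<k$, *link* $j$ consists of stations $j$ and $j+1$ together with their rung partners. It has $4\beta$ vertices. Distinct links of an arm whose indices have the same parity are disjoint.

**Lemma 5.** *Suppose that $\chi(X)<b$. Among the anchors of stations $j$ and $j+1$ of an arm, suppose that $X$ contains at least $b+1$ and omits at least $b+1$. Then $X$ cuts at least two vertices of link $j$.*

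*Proof.* The two stations form a path of cables, and so do their rung partners. By (2), the first path contains a cut vertex. Suppose that it is the only cut vertex of the link. Then the second path is entirely inside or entirely outside. The first path has at least $b$ vertices of the opposite type, and their rungs cross $X$. This contradicts $\chi(X)<b$. ∎

An *arc* is a nonempty set of consecutive vertices of the cycle.

**Lemma 6.** *Suppose that $\chi(X)<b$ and that $X$ holds a station, contains at most $3\ell$ anchors, and cuts at most two vertices. Then $X$ cuts exactly two vertices. Removing them leaves two arcs, one inside $X$ and one outside. Moreover, all stations held by $X$ belong to the same arm.*

*Proof.* A held station contains an inside vertex. Since $X$ omits at least $3\ell$ anchors, there is also an outside vertex. The first two conclusions now follow from (2). Let $A$ be the inside arc, so that $|A|\le3\ell$.

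Suppose that $X$ holds stations in two arms, and consider either arm. The arc $A$ contains a vertex of this arm of depth greater than $\beta$, and a vertex of another arm. It therefore contains a vertex of this arm at each depth $1,\dots,\beta$.

Among the rung partners of these $\beta$ vertices, at most two are cut and fewer than $b$ are outside. Thus $A$ contains both ends of a rung of depth at most $\beta$, and hence one of the two paths between them along the cycle. One path includes both other arms and is too long. So $A$ contains the other path, which has at least $2(\ell-\beta)$ vertices, all in this arm.

Applying this to both arms gives $|A|\ge4(\ell-\beta)>3\ell$, a contradiction. ∎

## 4 I/O analysis for semiring programs

### 4.1 Lower bound for partitions of a program

We use a variant of the partitions of Hong and Kung [11] that also limits the storage used within a class.

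**Definition 7.** Let $V$ be a set of gates. Its *interface* $I(V)$ consists of the gates outside $V$ that are operands of gates in $V$, and the gates in $V$ that are operands of gates outside $V$. Its *live set* $L(V,\tau)$ consists of the gates $g\in V$ with $g\le\tau$ that are operands of some $g'\in V$ with $g'>\tau$.

A *$(Q,H)$-partition* is a partition of the gates into classes $V$ such that $|I(V)|\le Q$ and $|L(V,\tau)|\le H$ for all $\tau$.

Fix a $(Q,H)$-partition. Two disjoint sets cannot hold the same station, so the nodes of $T_w$ that hold a given station form a path starting at the root. The last node of this path is the *birth gate* of the station.

The first lemma shows that a single class is unlikely to assemble a whole arm.

**Lemma 8.** *The probability that $w$ is regular and that some arm has all of its birth gates in one class is $o(1)$.*

*Proof.* Let $h=\lceil\log W\rceil\le b$. A gate $t$ lies in $h$ dyadic subintervals of $\{1,\dots,2^h\}$ of length at least two. The *checkpoints* of $t$ are $t-1$ and the last elements of the left halves of these intervals.

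Let $V$ be the class of $t$. Let $Z(t)$ be the set of tame gates that lie in $I(V)$, or in $L(V,\tau)$ for some checkpoint $\tau$ of $t$. The set $Z(t)$ does not depend on $w$, and $|Z(t)|\le(h+2)H$.

Suppose that $w$ is regular and that the birth gates $t_1,\dots,t_k$ of an arm lie in one class $V$. We claim that there are a gate $t$ and at least $\log k$ links of this arm such that, in each of these links, some gate of $Z(t)$ cuts two vertices.

*Choosing the links.* Maintain an interval $J$ of station indices and a dyadic interval that contains $t_j$ for all $j\in J$. Start with $[k]$ and $\{1,\dots,2^h\}$.

At each step, halve the dyadic interval. Mark each link $j$ with $j,j+1\in J$ for which $t_j$ and $t_{j+1}$ lie in different halves. If $e$ links are marked, they divide $J$ into $e+1\le2^e$ runs. Continue with a longest run and the half that contains its birth gates.

When the dyadic interval is a single gate $t\in V$, mark the $|J|-1$ links that remain within $J$. No link is marked twice. Since $|J|\le2^{|J|-1}$, at least $\log k$ links are marked in total.

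*Links marked while halving.* The two stations of such a link have birth gates $t'\le\tau<t''$, where $\tau$ is a checkpoint of $t$. Climb $T_w$ from $t'$ for as long as the parent belongs to $V$ and is at most $\tau$. Let $g$ be the gate reached.

Since $g\le\tau<t''$, the gate $g$ is not the root, and so $g\in I(V)\cup L(V,\tau)$. It holds the station born at $t'$. It does not hold the station born at $t''$, since that would force $t''\le g$. By Lemma 5, $g$ cuts two vertices of the link.

*Links marked at the end.* Both stations are born at $t$. Fix one of them. The gate $t$ has two children, and neither holds this station. One child $g$ therefore contains between $b+1$ and $2b$ of its anchors. This child is a gate in $I(V)\cup L(V,t-1)$, and Lemma 5 applies again.

In both cases $g$ is tame by Lemma 4. This proves the claim.

*The union bound.* Fix $t$ and a link. By Lemma 4, the probability that some gate of $Z(t)$ cuts two vertices of the link is at most
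$$(h+2)H\binom{4\beta}{2}\theta^2\le\frac{\ell^{11}}K .$$
For disjoint links these events are independent.

At least $\lambda=\lceil(\log k)/2\rceil$ marked links have indices of the same parity, and $\lambda\ge(\log\mu)/201$. Summing over the arm, the gate $t$ and the choice of these links bounds the probability by
$$3Wk^\lambda(\ell^{11}/K)^\lambda\le3W(\ell^{12}/K)^\lambda\le3WK^{-\lambda/2}\le3K^{(1/500-1/402)\log\mu}=o(1).\qquad∎$$

Call a triple of vertices $(u_1,u_2,u_3)$ *central* if its removal from the cycle leaves three arcs, each with at most $3\ell$ vertices. Let $A_i$ be the arc between the two vertices other than $u_i$.

A set *fits* $A_i$ if its inside vertices are exactly $A_i$ and its cut vertices are exactly these two vertices. A gate fits $A_i$ if its scope or the complement of its scope does.

Let $I^*(V)$ be the set of tame gates in $I(V)$. Let $\mathcal E(V)$ be the event that at least one of the following holds:

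- **(a)** Some gate of $I^*(V)$ cuts at least three vertices.
- **(b)** There are four distinct vertices and gates $g,g'\in I^*(V)$ such that $g$ cuts two of them and $g'$ cuts the other two.
- **(c)** For some central triple, each of $A_1,A_2,A_3$ is fitted by a gate of $I^*(V)$ that occurs in $T_w$.

**Lemma 9.** *If $w$ is regular and no arm has all of its birth gates in one class, then $\mathcal E(V)$ holds for some class $V$.*

*Proof.* The nodes of $T_w$ that contain more than $3\ell$ anchors form a path starting at the root. Let $g^*$ be its last node, and let $V$ be the class of $g^*$. Let $C$ be the maximal connected subtree of $T_w$ that contains $g^*$ and consists of gates of $V$.

A *boundary child* is a node outside $C$ whose parent is in $C$. The *parts* are the scopes of the boundary children and the complement of the scope of the top node of $C$. The parts are pairwise disjoint. Each contains at most $3\ell$ anchors, because no boundary child is an ancestor of $g^*$, while the scope of the top node includes that of $g^*$.

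In arm $i$, choose a station whose birth gate is not in $V$. If the top node of $C$ holds this station, the path from it to the birth gate leaves $C$ through a boundary child that also holds the station. This child is a gate of $I(V)$. Otherwise the top node is not the root, so it belongs to $I(V)$, and the complement of its scope holds the station.

In either case the station is held by a part $X_i$, and $X_i$ or its complement is the scope of a gate $g_i\in I(V)$ that occurs in $T_w$. This gate is proper, so $g_i\in I^*(V)$ by Lemma 4.

Assume that (a) and (b) fail. By Lemma 6, the parts $X_1,X_2,X_3$ are distinct, and hence disjoint. Each $X_i$ cuts a pair $e_i$ of vertices and has an inside arc between them.

As (b) fails, any two of the pairs $e_i$ intersect. No vertex belongs to all three, since it would then have a neighbour on the cycle in each of three disjoint arcs. The pairs therefore form a triangle, and we may write $e_i=\{u_1,u_2,u_3\}\setminus\{u_i\}$.

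The vertex $u_i$ is cut by a part disjoint from $X_i$, so it is not inside $X_i$. Thus the inside arc of $X_i$ is the one that avoids $u_i$. It has at most $3\ell$ vertices. The triple is therefore central, and (c) holds. ∎

**Lemma 10.** *For every class $V$, $\Pr[\mathcal E(V)]=O\big(|I^*(V)|\sqrt Q/n^3\big)$.*

*Proof.* Let $s=|I^*(V)|\le Q$. By Lemma 4 and the independence of the $z_v$,
$$\Pr[\text{(a)}]\le s(6\ell\theta)^3=O(s\ell^{18}/n^3),\qquad \Pr[\text{(b)}]\le s^2(6\ell\theta)^4=O(s^2\ell^{24}/n^4).$$
Both bounds suffice, because $\ell^{18}\le\sqrt Q$ and $\ell^{24}\le\sqrt K\le n/\sqrt Q$.

For (c), fix a central triple, and let $d$ be the largest depth of its vertices. Let $\kappa_i$ be the number of rungs that join $A_i$ to one of the other two arcs.

*Step 1: a deep triple separates many rungs.* Let $u$ be a vertex of the triple with depth $d$. Consider the $d-1$ rungs of smaller depth in its arm. At most two of them have an end in the triple. None of the others has both ends in the same $A_i$, since that arc would contain either $u$ or two whole arms. Hence
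$$\kappa_1+\kappa_2+\kappa_3\ge d-3.\tag{3}$$

*Step 2: one gate serves few locations.* Let $u,v$ be the vertices at the ends of $A_i$. For a tame gate $g$, let $\delta_{g,u}$ be the distance from the middle gap of the window of $u$ to the nearest break of $g$. It is a function of $z_u$.

Fix $z$ such that $g$ fits $A_i$. Then one neighbour of $u$ on the cycle is inside $g$ and the other is outside. Call a cable position in the window of $u$ *wrong* if its pair crosses $g$, and let $m_u$ be the number of wrong positions. Apart from wrong positions, this window has the positions of one cable in the scope of $g$ and those of the other cable out of it.

A break between two positions of the same cable is adjacent to a wrong position. The extended window has five other interior gaps, so it contains at most $2m_u+5$ breaks.

We also have $\delta_{g,u}\le m_u+1$. If $m_u<b$, then for some $j\le m_u+1$ neither of the $j$-th cable positions to the left and right of the rung is wrong, and a break lies between them. If $m_u\ge b$, the inequality holds because $u$ is cut.

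The same statements hold for $v$. The vertices $u$ and $v$ share no cable, and no other vertex is cut. Therefore
$$\chi(g)\ge m_u+m_v+\kappa_i,\qquad r(g)+\delta_{g,u}+\delta_{g,v}\le f(g)+3(m_u+m_v)+12 .$$
Lemma 3 now gives
$$\Pr[g\in T_w\text{ and }g\text{ fits }A_i\mid z]\le\varphi_{g,i}(z_u,z_v):=2^{\,1-\kappa_i-(r(g)+\delta_{g,u}+\delta_{g,v})/16}.$$
This holds for every $z$, since the left side is zero when $g$ does not fit $A_i$.

Distinct values of $z_u$ give distinct middle gaps, so $\sum_{z_u}2^{-\delta_{g,u}/24}=O(r(g))$. It follows that
$$\sum_{z_u,z_v}\varphi_{g,i}^{2/3}=O\big(2^{-2\kappa_i/3}\,r(g)^2\,2^{-r(g)/24}\big)=O(2^{-2\kappa_i/3}).$$
Let $\alpha_i=\sum_{g\in I^*(V)}\varphi_{g,i}$. Since $x\mapsto x^{2/3}$ is subadditive,
$$\sum_{z_u,z_v}\alpha_i^{2/3}=O(s\,2^{-2\kappa_i/3}).\tag{4}$$

*Step 3: counting triangles.* Given $z$, the probability that (c) holds for the fixed triple is at most $\min_i\alpha_i\le(\alpha_1\alpha_2\alpha_3)^{1/3}$. We use the Loomis–Whitney inequality in the form
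$$\sum_{x,y,y'}F_1(y,y')F_2(x,y')F_3(x,y)\le\|F_1\|_2\|F_2\|_2\|F_3\|_2,$$
which follows from two applications of Cauchy–Schwarz. Take $F_i=\alpha_i^{1/3}$. By (3) and (4), the probability for this triple is
$$O\!\left(\frac{s^{3/2}\,2^{-(\kappa_1+\kappa_2+\kappa_3)/3}}{N_{u_1}N_{u_2}N_{u_3}}\right)=O\!\left(\frac{s^{3/2}\,d^6\,2^{-d/3}}{n^3}\right).$$
At most $(6d)^3$ triples have largest depth $d$, and $\sum_dd^92^{-d/3}$ converges. Hence $\Pr[\text{(c)}]=O(s^{3/2}/n^3)=O(s\sqrt Q/n^3)$. ∎

**Theorem 11.** *Let a program produce $D_n$, let $Q\le H$, and assume (1). For any choice of traces, every $(Q,H)$-partition satisfies*
$$\sum_V\big|\{g\in I(V): g\text{ is proper}\}\big|=\Omega\big(n^3/\sqrt Q\big),$$
*with an absolute implied constant.*

*Proof.* By Lemmas 4, 8 and 9, some event $\mathcal E(V)$ holds with probability $1-o(1)$. Sum the bound of Lemma 10 over all classes, and recall that tame gates are proper. ∎

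### 4.2 I/O lower bound for computations with bounded recomputation

**Theorem 12.** *Let $\nu=\min\{M,n^2/M\}$. If $\nu\ge(\log n)^{501}$ and $W\le(n^2/M)^{(\log\nu)/600}$, then*
$$IO_{D_n}(M,B,W)=\Omega\!\left(\frac{n^3}{B\sqrt M}\right),$$
*with an absolute implied constant.*

*Proof.* Consider an execution that transfers $q$ words in total, and regard the transfers as occurring one word at a time. Cut the execution into $\max\{1,\lceil q/M\rceil\}$ consecutive segments with at most $M$ transfers each. The gates executed in a segment form a class $V$.

A gate of $I(V)$ is in the cache at the start or at the end of the segment, or is transferred during it. Hence $|I(V)|\le3M$. A gate of $L(V,\tau)$ is in the cache just after gate $\tau$, or is written during the segment. Hence $|L(V,\tau)|\le2M$.

If $q\le M$, there is one class, and its interface is empty. Otherwise there are at most $2q/M$ classes. In both cases we have a $(3M,3M)$-partition with
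$$\sum_V|I(V)|\le6q.\tag{5}$$

For $Q=H=3M$ we have $K=n^2/(3M)$ and $\mu\ge\nu/3$, so (1) holds for large $n$. Theorem 11 gives $q=\Omega(n^3/\sqrt M)$. Each I/O operation moves at most $B$ words. ∎

The hypotheses hold in particular in two cases:

- $n^\varepsilon\le M\le n^{2-\varepsilon}$ and $W\le n^{(\varepsilon^2/600)\log n}$, for fixed $\varepsilon>0$.
- $(\log n)^{501}\le M\le n^2/2^{\sqrt{600a\log n}}$ and $W\le n^a$, for fixed $a>0$.

### 4.3 On the tightness of the bounds

Consider the general interval recurrence, with an independent weight $\omega_{i,k,j}$ for each split:
$$S(i,i)=1,\qquad S(i,j)=\sum_{k=i}^{j-1}S(i,k)\,S(k+1,j)\,\omega_{i,k,j}\quad(0\le i<j\le n).\tag{6}$$
Let $\Delta_n=S(0,n)$. Over $(\min,+)$ this is the cost of an optimal triangulation of a convex polygon with arbitrary triangle costs.

The Dyck polynomial is a special case. Put $y_{i,j}=x_{i,(}\,x_{j,)}+x_{i,[}\,x_{j,]}$ and
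$$\omega_{i,k,j}=\begin{cases}1&\text{if }k-i\text{ and }j-k\text{ are even},\\ y_{i,j}&\text{if }k-i\text{ is even},\ k=j-1\text{ and }i\ge1,\\ 0&\text{otherwise.}\end{cases}\tag{7}$$
For odd $j-i$ and $i\ge1$, this gives $S(i,j)=y_{i,j}S(i,j-1)$. For even $j-i$, induction shows that $S(i,j)$ sums over the balanced strings on positions $i+1,\dots,j$. The term $k$ covers the strings in which $j$ is matched to $k+1$. Thus $S(0,n)=D_n$.

**Theorem 13** (proof in Appendix A.2)**.** *There is a constant $C$ such that, for $F\in\{D_n,\Delta_n\}$ and $C\log n\le M\le n^2$,*
$$IO_F(M,B,Cn^3)=O\!\left(\frac{n^3}{B\sqrt M}\right),\qquad IO_F(M,B,n^{C\log n})=0 .$$

The first bound uses blocking as in [7]. The second uses the classical balancing of derivations [17, 19].

Together with Theorem 12, they give the following for $n^\varepsilon\le M\le n^{2-\varepsilon}$:
$$IO_{D_n}(M,B,W)=\begin{cases}\Theta\big(n^3/(B\sqrt M)\big)&\text{if }Cn^3\le W\le n^{(\varepsilon^2/600)\log n},\\[2pt] 0&\text{if }W\ge n^{C\log n}.\end{cases}$$
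If the input must be read from slow memory and $M\ge5n$, the second line becomes $O(n/B)$.

### 4.4 I/O analysis for selected problems and algorithms

Let $R_n$ be the sum, over all noncrossing partial matchings of $[n]$, of the product of independent weights $y_{p,q}$ of the matched pairs. Over $(\max,+)$ this is the base-pair model of RNA folding [18], with arbitrary pair scores and no minimum loop length.

**Corollary 14.** *For every $\varepsilon>0$ there is a $c>0$ such that, for $n^\varepsilon\le M\le n^{2-\varepsilon}$, each of the following needs $\Omega(n^3/(B\sqrt M))$ I/O operations:*

1. *any program that produces $\Delta_n$ with work at most $n^{c\log n}$;*
2. *any program that produces $R_n$ with work at most $n^{c\log n}$;*
3. *any schedule with at most $n^{c\log n}$ vertex evaluations of a dependency graph of the prototype algorithm of [8] on $n+1$ items.*

*Proof.* For 1, substitute (7), and compute each $y_{i,j}$ afresh whenever it is used. The new program produces $D_n$. It has at most seven times the work, uses $O(1)$ more words of cache, and performs the same transfers. Apply Theorem 12.

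For 2, consider each addition whose operands have different maximum degrees, where an empty set of monomials has degree $-\infty$. Replace it by a copy of the operand of larger degree. By induction, every gate keeps exactly its monomials of maximum degree; this is the envelope construction of [14]. The output now consists of the noncrossing perfect matchings. Substituting for $y_{p,q}$ as above gives $D_n$.

For 3, these graphs evaluate (6), with an arbitrary binary tree for each sum. Interpret each combination vertex as the two multiplications in (6), and each aggregation vertex as an addition. The schedule becomes an execution of a program that produces $\Delta_n$, with at most twice the work and $O(1)$ more words of cache. Apply part 1. ∎

Part 3 covers the standard algorithms for matrix chain multiplication and optimal binary search trees. Part 1 does not cover algorithms that exploit special weights, such as that of Hu and Shing [12].

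## 5 I/O analysis for large grammars and distributed memories

### 5.1 Dependence on the size of the grammar

The lower bound of [8] for CYK grows linearly with the number of distinct binary right-hand sides. In the worst case, a linear dependence on grammar size is unavoidable for all semiring programs of bounded work.

Consider the union of $\Gamma$ copies of the language of balanced strings, over disjoint alphabets. It has a grammar in Chomsky normal form with $O(\Gamma)$ rules. Its polynomial $D_{n,\Gamma}$ is a sum of $\Gamma$ copies of $D_n$ in disjoint sets of variables.

**Theorem 15.** *Under the assumptions of Theorem 12 on $M$ and $W$,*
$$IO_{D_{n,\Gamma}}(M,B,W)=\Omega\!\left(\frac{\Gamma n^3}{B\sqrt M}\right).$$

*Proof.* Fix a trace for every string of the language, and take the partition from the proof of Theorem 12. Setting the variables of all copies but one to zero leaves a program that produces $D_n$. It has the same partition, and the traces of the remaining copy are still valid. Theorem 11 therefore applies to each copy.

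No gate is proper for two different copies. Otherwise, exchanging subtrees as in Lemma 2 would give an output monomial with letters from two alphabets. The $\Gamma$ bounds therefore add, and (5) completes the proof. ∎

Evaluating the copies one after another attains this bound with work $O(\Gamma n^3)$.

### 5.2 Communication lower bound

Consider $P$ processors, each with $M$ words of local memory and free access to all variables. Each gate is executed by one processor, which must hold the operands that are gates. Values move between processors in messages. Redundant computation is allowed and counts toward the total work.

**Theorem 16.** *For every $\varepsilon>0$ there is a $c>0$ with the following property. Let $n^\varepsilon\le M\le n^{2-\varepsilon}$ and $P\le n^2$. In any execution of a program that produces $D_n$ with total work at most $n^{c\log n}$, some processor sends or receives*
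$$\Omega\!\left(\frac{n^3}{P\sqrt M}+\frac{n^2}{P^{2/3}}\right)$$
*words.*

*Proof.* We may assume $\varepsilon\le1/2$. Number the gates consistently with the order of events in the execution. Let $Y$ be the largest number of words transferred by one processor.

A processor that transfers $y\le M$ words forms one class, whose interface has at most $y$ gates. If $y>M$, cut its execution into at most $2y/M$ segments with at most $M$ transfers each. As in Theorem 12, each segment has an interface of at most $3M$ gates. All live sets have at most $2M$ gates.

This gives a $(Q,3M)$-partition with
$$Q=3\min\{M,\max\{Y,n^\varepsilon\}\},\qquad\sum_V|I(V)|\le6PY.$$
Both $K$ and $\mu$ are at least $n^\varepsilon/3$, so (1) holds if $c$ is small enough. Theorem 11 yields $PY\sqrt Q=\Omega(n^3)$.

If $Y<n^\varepsilon$, the left side is $O(n^{11/4})$, which is impossible. Hence $Q=3\min\{M,Y\}$. The inequalities $Q\le3M$ and $Q\le3Y$ give the two terms. ∎

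These terms have the same form as the bounds for classical matrix multiplication [3, 13]. Here they hold although the input has only $4n$ words and is available to every processor.

## 6 Conclusion

For caches of size between $n^\varepsilon$ and $n^{2-\varepsilon}$, the I/O cost of blocked CYK is optimal among all semiring programs with work $n^{o(\log n)}$, already for one fixed grammar. The saving from recomputation found in [8] requires work $n^{\Omega(\log n)}$, and reorganized programs achieve it with work $n^{O(\log n)}$.

The constant in this exponent remains undetermined, as does the shape of the transition between the two regimes. For polynomial work, our range of cache sizes stops a factor $2^{\Theta(\sqrt{\log n})}$ below the size of the table. This is the form of the memory saving known for directed reachability [4].

The proof depends on the absence of cancellation, so it says nothing about parsers based on fast matrix multiplication. Bounds that allow recomputation are known for Strassen's algorithm [6]. It would be interesting to prove such bounds for fast parsers when the input fits in the cache.

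## A Additional proofs

### A.1 Proof of Lemma 1

Over $\mathbb R_{\ge0}$, polynomials that agree as functions are identical. No monomial of the program cancels, so the program produces $F$.

Over $(\max,+)$, the program evaluates $\max_{e\in E}(\langle e,x\rangle+c_e)$. Here $E$ is the set of exponent vectors of its monomials, and the $c_e$ are finite. Let $E_F$ be the set of exponent vectors of $F$.

Replacing $x$ by $\lambda x$ and letting $\lambda\to\infty$ shows that $E$ and $E_F$ have the same convex hull. Since $E_F$ consists of 0–1 vectors, the integer points of this hull are exactly the elements of $E_F$, and each is a vertex. Hence $E=E_F$. The case of $(\min,+)$ is symmetric. ∎

### A.2 Proof of Theorem 13

By (7), it suffices to treat $\Delta_n$.

*Cubic work.* Store $S(i,j)$ in entry $(i,j+1)$ of a matrix. Divide the matrix into square tiles of side $\Theta(\sqrt M)$, each stored contiguously, so that three tiles and $O(1)$ more words fit in the cache.

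Process the tiles $(p,q)$ in order of increasing $q-p$. A diagonal tile is computed entirely in the cache. For $p<q$, first accumulate the contributions of tiles $(p,m)$ and $(m,q)$ for each $p<m<q$. Then load $(p,p)$ and $(q,q)$, and finish the entries in order of increasing interval length.

Each term of (6) is evaluated once. There are $O((n/\sqrt M)^3)$ tile transfers, and each costs $O(M/B)$ I/O operations.

*No I/O.* For an interval $E$ of items, $S(E)$ is the total weight of the binary trees on $E$. For a subinterval $F\subseteq E$, let $S(E\mid F)$ be the total weight of the trees on $E$ in which $F$ is treated as a single leaf. Thus $S(E\mid E)=1$. Give $S(E)$ the size $|E|$, and give $S(E\mid F)$ the size $|E|-|F|$.

If $|E|\ge2$, every tree on $E$ has a unique node $E'$ with $|E'|>|E|/2$ whose children $E_1,E_2$ have at most $|E|/2$ items each. Writing $\omega$ for the weight of this split,
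$$S(E)=\sum S(E\mid E')\,\omega\,S(E_1)\,S(E_2).$$
Each subproblem on the right has size at most $|E|/2$.

If $m=|E|-|F|\ge1$, the path from $E$ to $F$ has a unique node $E'$, with next node $F'$, such that $|E'|-|F|\ge m/2>|F'|-|F|$. Hence
$$S(E\mid F)=\sum S(E\mid E')\,\omega\,S(F'\mid F)\,S(E'\setminus F').$$
The first two subproblems have size at most $m/2$. The third has size at most $m$, and it is either trivial or halved at the next level.

The recursion therefore has depth $O(\log n)$, and each sum has $O(n^3)$ terms. A depth-first evaluation keeps $O(1)$ values per level and performs $n^{O(\log n)}$ operations. ∎

## References

[1] A. Aggarwal and J. S. Vitter. The input/output complexity of sorting and related problems. *Commun. ACM* 31(9), 1988.

[2] V. Arvind, P. S. Joglekar and S. Srinivasan. On lower bounds for constant width arithmetic circuits. arXiv:0907.3780, 2009.

[3] G. Ballard, J. Demmel, O. Holtz, B. Lipshitz and O. Schwartz. Strong scaling of matrix multiplication algorithms and memory-independent communication lower bounds. *SPAA*, 2012.

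[4] G. Barnes, J. F. Buss, W. L. Ruzzo and B. Schieber. A sublinear space, polynomial time algorithm for directed s-t connectivity. *SIAM J. Comput.* 27(5), 1998.

[5] P. Beame, C. Beck and R. Impagliazzo. Time-space tradeoffs in resolution: superpolynomial lower bounds for superlinear space. *STOC*, 2012.

[6] G. Bilardi and L. De Stefani. The I/O complexity of Strassen's matrix multiplication with recomputation. *WADS*, 2017.

[7] C. Cherng and R. E. Ladner. Cache efficient simple dynamic programming. *International Conference on Analysis of Algorithms*, 2005.

[8] L. De Stefani and V. Gupta. On the I/O complexity of the CYK algorithm and of a family of related DP algorithms. arXiv:2410.20337, 2024.

[9] J. Edmonds, C. K. Poon and D. Achlioptas. Tight lower bounds for st-connectivity on the NNJAG model. *SIAM J. Comput.* 28(6), 1999.

[10] J. Goodman. Semiring parsing. *Computational Linguistics* 25(4), 1999.

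[11] J.-W. Hong and H. T. Kung. I/O complexity: the red-blue pebble game. *STOC*, 1981.

[12] T. C. Hu and M. T. Shing. Computation of matrix chain products, Parts I and II. *SIAM J. Comput.* 11(2), 1982, and 13(2), 1984.

[13] D. Irony, S. Toledo and A. Tiskin. Communication lower bounds for distributed-memory matrix multiplication. *J. Parallel Distrib. Comput.* 64(9), 2004.

[14] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM* 29(3), 1982.

[15] S. Jukna. Lower bounds for tropical circuits and dynamic programs. arXiv:1406.3065, 2014.

[16] B. Komarath, A. Pandey and C. S. Rahul. Monotone arithmetic complexity of graph homomorphism polynomials. *ICALP*, 2022.

[17] P. M. Lewis, R. E. Stearns and J. Hartmanis. Memory bounds for recognition of context-free and context-sensitive languages. *Symposium on Switching Circuit Theory and Logical Design*, 1965.

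[18] R. Nussinov and A. B. Jacobson. Fast algorithm for predicting the secondary structure of single-stranded RNA. *Proc. Natl. Acad. Sci. USA* 77(11), 1980.

[19] L. G. Valiant, S. Skyum, S. Berkowitz and C. Rackoff. Fast parallel computation of polynomials using few processors. *SIAM J. Comput.* 12(4), 1983.
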